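# How many acts reveal information leakage? An exact bound for robust Bayesian persuasion with independent sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large menus must be to reveal the information leakage that a sender fears in the robust Bayesian persuasion model of Kitano and Yanagita (2026). We assume that leakage comes from a closed set of outside sources, each independent of the sender's signal given the state, and that the sender's utility is not an affine function of the receiver's. The sets of states that an outside signal can leave possible form a hypergraph. The number of acts needed is exactly its chromatic number: the valuations of all information structures at one menu of that size identify the sources up to closed convex hull. For every smaller number of acts, we compute the worst-case identification error exactly. Without conditional independence, no bound on menu size suffices.

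**Keywords:** Bayesian persuasion; Robustness; Identification; Chromatic number

**JEL classification:** D81, D83

## 1 Introduction

### 1.1 Motivation

A sender who discloses information often expects the receiver to learn more elsewhere. In the robust Bayesian persuasion (henceforth BP) model of Kitano and Yanagita (2026), she has in mind a set of possible leakages and evaluates each disclosure by the worst of them. Their Propositions 2 and 3 show that the maximal such set is unique and can be compared across senders. Both results use the sender's preference at every finite menu of acts.

We study how far this data requirement can be reduced. Suppose that a platform has valued every disclosure policy for every product lineup with at most $k$ items. What can be inferred about its valuations for larger lineups?

For unrestricted leakage, we show that such data give no worst-case guarantee, however large $k$ is. Our main results therefore concern outside sources that are independent of the sender's signal given the state. For this class the question has an exact answer, which is governed by the states that outside evidence can rule out. Provided that the two agents' utilities are not affinely related, the answer has the following special cases.

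1. If outside evidence never rules out a state, one menu with two acts reveals the sender's entire preference, whatever the number of states.
2. If outside evidence may rule out any set of states, as many acts as states are necessary and sufficient. With 100 equally likely states, two senders can agree on every menu with at most ten acts and differ on another menu by 91 percent of its stakes. They cannot differ by more.

### 1.2 Model overview

The analyst knows a family $\mathcal H$ of sets of states. Each outside signal either reveals the state or leaves possible exactly the states in some member of $\mathcal H$. The likelihoods, the number of signals, and the number of sources are unknown.

Color the states with $k$ colors, and consider the states covered by monochromatic members of $\mathcal H$. Let $\eta_k(\mathcal H)$ be the least prior probability of these states over all colorings. Our main result, Theorem 2, states that $\eta_k(\mathcal H)$ is exactly the worst-case error, per unit of stakes, left by observing all menus with at most $k$ acts. The error vanishes if and only if $k$ is at least the chromatic number of $\mathcal H$.

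The lower bound rests on the fact that a menu colors each state by the act chosen there. Evidence that merely separates states of one color then affects no payoff.

The harder part is to show that nothing else is hidden. We use a menu in which the receiver guesses the color and the sender wants a high guess. In this menu, one source cannot be weakly worse than another at every interim belief unless the two coincide on all signals that leave the color uncertain. The sender's own signal can therefore do the work of varying the menu.

### 1.3 Related literature

The closest paper is Kitano and Yanagita (2026), which builds on the BP model of Kamenica and Gentzkow (2011), its axiomatization by Jakobsen (2021), and the worst-case analysis of Dworczak and Pavan (2022). For independent sources, we reduce the domain of their uniqueness and comparative results from all menus to one menu of the smallest possible size. They also observe that fact-checking can be invisible in the ranking of information structures at a fixed menu. We show that, for independent sources and at our menu, it is the only invisible feature.

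Dillenberger et al. (2014) and de Oliveira et al. (2017) identify subjective information and its cost from preferences over menus. Higashi, Ozbek, and Takeoka (2025) identify information costs and constraint sets when the receiver is biased, using a supremum over all menus. Lu (2016) identifies a single private information structure from random choice across binary menus. Our unknown is a set of information structures, observed only through a worst-case value. Whitmeyer (2024) treats the converse problem of recovering a decision problem from a ranking of experiments. Vurankaya and Topcu (2026) study learning to persuade privately informed receivers. We know of no earlier exact bound on the menu size needed to identify a set of sources.

Several of our tools are classical. Standard measures and comparison by problems with $k$ actions are due to Blackwell (1951, 1953). Merging signals that induce the same act is the revelation argument of Kamenica and Gentzkow (2011). The separation step parallels the uniqueness argument of Gilboa and Schmeidler (1989). Treating independent experiments as convolutions of log-likelihood ratios is standard; see Torgersen (1991) and Mu et al. (2021).

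## 2 Model

In this section, we recall the robust BP model and define the class of leakages that we study.

### 2.1 Setting

The state space $\Omega$ has $n\ge2$ elements, and $X$ is a finite set of outcomes. An *act* is a map $f:\Omega\to\Delta(X)$, and a *menu* is a nonempty finite set of acts. For $s,x\in\mathbb R_+^\Omega$, we write $sx$ for the coordinatewise product and $|x|$ for the sum of the coordinates. The unit vectors are $e_\omega$, and $\mathbf 1$ is their sum.

An *information structure* $\sigma$ is a finite list of nonzero vectors $s\in\mathbb R^\Omega_+$, called signals, that sum to $\mathbf 1$. The coordinate $s_\omega$ is the probability of $s$ in state $\omega$. Let $o=(\mathbf 1)$ and $\sigma^{full}=(e_\omega)_{\omega\in\Omega}$. The mixture $\alpha\sigma\cup(1-\alpha)\sigma'$ concatenates the two scaled lists.

The receiver has a mixture-linear utility $u$ and a prior $\mu$. The sender has a mixture-linear utility $v$ and a prior $\nu$. Both priors have full support, and they may differ. For a menu $A$ and $x\in\mathbb R^\Omega_+$, define

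$$
c^x(A)=\arg\max_{f\in A}\sum_\omega x_\omega\mu_\omega u(f_\omega),
\qquad
\varphi_A(x)=\min_{f\in c^x(A)}\sum_\omega x_\omega\nu_\omega v(f_\omega).
$$

Thus ties are broken against the sender. Without leakage, her payoff is $W(A,\sigma)=\sum_{s\in\sigma}\varphi_A(s)$. The *stakes* of $A$ are

$$
\|A\|=\max_{\omega\in\Omega}\ \max_{f,g\in A}\,|v(f_\omega)-v(g_\omega)|.
$$

We treat $(u,\mu,v,\nu)$ as known and compare senders who differ only in the leakage they fear. The following assumption is maintained in all of our results.

**Assumption 1 (Distinct tastes).** The functions $u$, $v$, and $1$ on $\Delta(X)$ are linearly independent.

This holds for generic utilities when $|X|\ge3$. It implies that $\{(u(l),v(l)):l\in\Delta(X)\}$ has nonempty interior. Adding constants, we place the origin in that interior. Any sufficiently small state-by-state utilities for the two agents are then realized by some act.

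### 2.2 Independent leakage representations

**Definition 1 (Kitano and Yanagita, 2026).** A *robust BP representation* is a function
$$V(A,\sigma)=\inf_{\pi\in\mathcal L(\sigma)}W(A,\pi),$$
where each $\pi\in\mathcal L(\sigma)$ is Blackwell more informative than $\sigma$, and $\mathcal L(o)=\{o\}$.

The value $V(A,\sigma)$ is observed through the lottery that the sender finds indifferent to $(A,\sigma)$.

A *source* is a nonnegative Borel measure $m$ on $\Delta(\Omega)$ with $\int x\,m(dx)=\mathbf 1$. In state $\omega$, it draws an outside signal $x$ from the probability distribution $x_\omega m(dx)$. An information structure $\rho$ is identified with the *finite source* $\sum_{r\in\rho}|r|\delta_{r/|r|}$. Under weak convergence, the sources form a compact, convex, metrizable set.

A *leakage set* is a nonempty closed set $R$ of sources. Its closed convex hull is $\overline{\mathrm{co}}\,R$.

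**Definition 2.** The *independent leakage representation* with leakage set $R$ is given by $V_R(A,o)=W(A,o)$ and, for $\sigma\ne o$,

$$
V_R(A,\sigma)=\min_{m\in R}W(A,\sigma;m),
\qquad
W(A,\sigma;m)=\sum_{s\in\sigma}\int\varphi_A(sx)\,m(dx).
$$

The minimum exists because $\varphi_A$ is lower semicontinuous. If $R$ consists of finite sources, this is a robust BP representation: for $\sigma\neq o$, each $\rho\in R$ contributes to $\mathcal L(\sigma)$ the list of nonzero products $sr$ with $s\in\sigma$ and $r\in\rho$. Our lower bounds use only finite sets of finite sources. We abbreviate $V_{R_i}$ to $V_i$.

**Definition 3.** An *evidence pattern* is a nonempty family $\mathcal H$ of subsets of $\Omega$, each with at least two elements. A leakage set *has pattern* $\mathcal H$ if each of its sources is concentrated on signals whose support is a singleton or a member of $\mathcal H$.

Taking all subsets with at least two elements imposes no restriction.

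A *$k$-coloring* is a map $\gamma:\Omega\to\{1,\dots,k\}$. A set is *monochromatic* if $\gamma$ is constant on it. Let $\Omega_\gamma$ be the union of the monochromatic members of $\mathcal H$, and define

$$
\eta_k(\mathcal H)=\min_{\gamma:\Omega\to\{1,\dots,k\}}\nu(\Omega_\gamma).
$$

The coloring is *proper* if $\Omega_\gamma=\emptyset$. The *chromatic number* $\chi(\mathcal H)$ is the least $k$ that admits a proper coloring.

## 3 Examples

### 3.1 A prosecutor and a judge

Let there be two states, equally likely for both agents. The receiver guesses the state, and the sender gains one unit when the guess is state 2. At a positive likelihood vector $y$, her gain relative to full disclosure is

$$
\tfrac12\sqrt{y_1y_2}\;K\!\left(\log\frac{y_2}{y_1}\right),
\qquad
K(z)=\begin{cases}\exp(-z/2)&z>0,\\-\exp(z/2)&z\le0.\end{cases}
$$

Independent signals add log-likelihood ratios. Up to a positive factor, the payoff difference between two sources is therefore a convolution with $K$, evaluated at the log-likelihood ratio of the sender's signal.

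Since $K$ integrates to zero, this convolution must change sign or vanish almost everywhere. The Fourier transform of $K$ vanishes only at the origin, so the second case forces the sources to coincide. Hence each of two distinct sources is strictly worse than the other after some signal of the sender.

### 3.2 Three states and two acts

Let there be three equally likely states. Sender 1 fears three sources. Each reveals whether one particular state has occurred and leaves the other two pooled. Sender 2 fears these sources and full revelation.

In a menu with two acts, the same act is chosen in some two states. The source that pools those states gives the same payoff as full revelation. The senders therefore agree on all binary menus.

Now let the receiver choose between naming the state and abstaining, with a large penalty for a mistake. Suppose that the sender gains one unit from abstention and that her own signal rules out no state. Sender 1 expects $2/3$, whereas sender 2 expects $0$.

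### 3.3 Evidence patterns

The chromatic number is easy to compute for several natural kinds of evidence.

| Sets that an inconclusive outside signal may leave possible | $\chi(\mathcal H)$ |
|---|---|
| Only $\Omega$ | $2$ |
| Intervals of an ordered state space | $2$ |
| All sets with at least $q$ states, $2\le q\le n$ | $\lceil n/(q-1)\rceil$ |
| The edges of a graph on $\Omega$ | The chromatic number of the graph |
| All sets with at least two states | $n$ |

For intervals, one alternates two colors. In the third row, a coloring is proper exactly when each color is used at most $q-1$ times.

In the last row, a state lies outside $\Omega_\gamma$ exactly when it has a color to itself. If $k<n$, at most $k-1$ states can do so, and any $k-1$ can. Writing $\nu_{(1)}\ge\dots\ge\nu_{(n)}$ for the ordered prior probabilities, we obtain

$$
\eta_k(\mathcal H)=1-\nu_{(1)}-\dots-\nu_{(k-1)}\qquad(k<n).
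$$

## 4 Identification

In this section, we first determine what one particular menu reveals. We then show that all menus of the same size together give no better guarantee than the best menu of this form.

### 4.1 Guessing menus

**Definition 4.** The *guessing menu* of a coloring $\gamma$ is $A_\gamma=\{f^i:i\in\gamma(\Omega)\}$, where

$$
u(f^i_\omega)=\varepsilon\,\frac{\nu_\omega}{\mu_\omega}\,1\{\gamma(\omega)=i\},
\qquad
v(f^i_\omega)=\varepsilon i,
$$

and $\varepsilon>0$ is small enough for these acts to exist.

The receiver is rewarded for guessing the color, with a correction for any difference in priors. The sender wants a high guess in every state. Let $D_\gamma$ be the set of $x\in\Delta(\Omega)$ whose support is not monochromatic.

**Theorem 1.** *Under Assumption 1, the following are equivalent for any coloring $\gamma$ and leakage sets $R_1,R_2$:*

1. *$V_1(A_\gamma,\sigma)\ge V_2(A_\gamma,\sigma)$ for all $\sigma$.*
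2. *For every $m_1\in\overline{\mathrm{co}}\,R_1$, some $m_2\in\overline{\mathrm{co}}\,R_2$ has the same restriction to $D_\gamma$.*

*Moreover, these conditions hold for every $k$-coloring if and only if $V_1(A,\sigma)\ge V_2(A,\sigma)$ for all $\sigma$ and all menus with $|A|\le k$.*

The proof of Theorem 1, like all later proofs, is in the Appendix. The theorem describes everything that menus with at most $k$ acts can reveal, and shows that finitely many guessing menus reveal it.

### 4.2 The exact bound

We can now state the main result.

**Theorem 2.** *Under Assumption 1, fix an evidence pattern $\mathcal H$ and $k\ge1$.*

1. *(Lower bound.) There are finite sets $R_1,R_2$ of finite sources, with pattern $\mathcal H$, such that $V_1(A,\sigma)=V_2(A,\sigma)$ for all $\sigma$ and all $|A|\le k$, but*
$$V_1(B,\sigma^*)-V_2(B,\sigma^*)=\eta_k(\mathcal H)\,\|B\|$$
*for some $\sigma^*$ and some menu $B$ with $n+1$ acts and $\|B\|>0$.*

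2. *(Matching upper bound.) Let $\gamma$ attain $\eta_k(\mathcal H)$. If leakage sets $R_1,R_2$ with pattern $\mathcal H$ satisfy $V_1(A_\gamma,\sigma)=V_2(A_\gamma,\sigma)$ for all $\sigma$, then*
$$|V_1(B,\sigma)-V_2(B,\sigma)|\le\eta_k(\mathcal H)\,\|B\|$$
*for every menu $B$ and every $\sigma$.*

The example behind part 1 also shows how small menus can mislead. At every menu with at most $k$ acts, sender 1 finds full disclosure optimal among all $\sigma\ne o$. At $B$, she gains $\eta_k(\mathcal H)\|B\|$ by withholding information.

The case of zero error gives the sharp form of the uniqueness and comparative results.

**Corollary 1.** *Under Assumption 1, consider leakage sets with pattern $\mathcal H$. The valuations at menus with at most $k$ acts determine $V_R$ for every such $R$ if and only if $k\ge\chi(\mathcal H)$. For any proper coloring $\gamma$, the following are equivalent:*

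1. *$V_1(A_\gamma,\sigma)\ge V_2(A_\gamma,\sigma)$ for all $\sigma$.*
2. *$\overline{\mathrm{co}}\,R_1\subseteq\overline{\mathrm{co}}\,R_2$.*
3. *$V_1(A,\sigma)\ge V_2(A,\sigma)$ for all $A$ and $\sigma$.*

In particular, when $\mathcal H$ is given as a graph, deciding whether three acts suffice is the 3-colorability problem, which is NP-complete (Garey, Johnson, and Stockmeyer, 1976).

## 5 Discussion

In this section, we remove the lottery equivalents from the data and then examine the remaining requirements.

### 5.1 Ordinal data and fact-checking

For a nonempty closed interval $P\subset[0,1)$, let

$$R^P=\{(1-p)m+p\,\sigma^{full}:m\in R,\ p\in P\}.$$

This adds to each source a fact-check that reveals the state with a probability in $P$.

**Proposition 1.** *Under Assumption 1, let $R_1,R_2$ be leakage sets with pattern $\mathcal H$, and let $\gamma$ be proper. The following are equivalent:*

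1. *The senders rank the information structures $\sigma\ne o$ identically at $A_\gamma$.*
2. *They rank these information structures identically at each menu.*
3. *$\overline{\mathrm{co}}\,R_1^{P_1}=\overline{\mathrm{co}}\,R_2^{P_2}$ for some nonempty closed intervals $P_1,P_2\subset[0,1)$.*

Thus a single fixed-menu ranking determines all the others, and it identifies independent leakage exactly up to fact-checking.

### 5.2 Few signals and dependent leakage

Our upper bound uses exact valuations of information structures with arbitrarily many signals. It also uses conditional independence. The next result shows that neither the unbounded number of signals nor independence can be dropped, even when $\chi(\mathcal H)=2$.

**Proposition 2.** *Under Assumption 1, fix an integer $N\ge1$ and $\delta>0$. There are finite sets $R_1,R_2$ of finite sources with pattern $\{\Omega\}$, a menu $B$ with $\|B\|>0$, and an information structure $\sigma^*$ such that*
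$$V_1(B,\sigma^*)-V_2(B,\sigma^*)\ge(1-\delta)\|B\|$$
*and the following hold.*

1. *$V_1(A,\sigma)=V_2(A,\sigma)$ whenever $\sigma$ has $q$ signals and $|A|^q\le N$.*
2. *Suppose instead that, for $\sigma\ne o$, the source is consulted only after signals proportional to $\mathbf 1$. The two resulting robust BP representations agree for all $\sigma$ and all $|A|\le N$, and their gap at $(B,\sigma^*)$ is unchanged.*

Any two robust BP valuations of $B$ differ by at most $\|B\|$. In the general model, menus of bounded size therefore give the same worst-case guarantee as no data.

### 5.3 Tastes and axioms

Assumption 1 cannot be omitted from Theorem 1. If $v=u$ and $\nu=\mu$, information never hurts the sender, so the leakage sets $\{o\}$ and $\{o,\sigma^{full}\}$ generate the same preference. We do not determine the bound when $v$ is an affine function of $u$.

Like Propositions 2 and 3 of Kitano and Yanagita (2026), our results assume the representation rather than the axioms. The distinction matters here. In terms of the representation, their *menu-independent leakage* axiom says that

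$$V(A,\sigma)=W(A,\pi)\quad\Longrightarrow\quad W(B,\pi)\ge V(B,\sigma)$$

whenever $\pi$ is more informative than $\sigma$ and each of $A,B$ has at least two acts, one of them nonconstant.

Under Assumption 1, no robust BP representation satisfies this axiom. Take $\sigma=o$ and $\pi=\sigma^{full}$. The premise holds if $A$ contains an act that is strictly dominant for the receiver. The conclusion fails for $B=\{f,g\}$ if the sender strictly prefers $g$ in every state, while the receiver strictly prefers $g$ at the prior and $f$ in some state.

## Appendix

### Preliminary lemmas

Throughout, "homogeneous" means positively homogeneous of degree one. Enumerate the acts of a menu $A$, and let $f^x$ be the first act attaining the minimum in $\varphi_A(x)$. The map $x\mapsto f^x$ is Borel and invariant under positive scaling. Define

$$\psi_A(x)=\varphi_A(x)-\sum_\omega x_\omega\varphi_A(e_\omega).$$

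This function vanishes on multiples of unit vectors. Since $\sum_{s\in\sigma}s=\int x\,m(dx)=\mathbf 1$,

$$
W(A,\sigma;m)=W(A,\sigma^{full})+\sum_{s\in\sigma}\int\psi_A(sx)\,m(dx).\tag{1}
$$

**Lemma 1.** *For every menu $A$:*

1. *$\varphi_A$ is homogeneous, lower semicontinuous, and bounded on bounded sets.*
2. *If $f^{x^1}=\dots=f^{x^l}$, then $\varphi_A(\sum_jx^j)=\sum_j\varphi_A(x^j)$.*
3. *Let $\gamma_A(\omega)$ be the index of $f^{e_\omega}$. Then $\psi_A(x)=0$ whenever the support of $x$ is monochromatic under $\gamma_A$.*

*Proof.* Homogeneity and boundedness are immediate. For $x'$ near $x$ we have $c^{x'}(A)\subseteq c^x(A)$, which gives lower semicontinuity.

For part 2, let $f$ be the common act. It is optimal for the receiver at every $x^j$, so $c^{\sum_jx^j}(A)=\bigcap_jc^{x^j}(A)$. Within this intersection, $f$ minimizes the sender's payoff at each $x^j$, and hence minimizes the sum. Part 3 applies part 2 to the nonzero vectors $x_\omega e_\omega$. ∎

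**Lemma 2.** *Replacing a leakage set $R$ by $\overline{\mathrm{co}}\,R$ preserves $V_R$ and the property of having pattern $\mathcal H$.*

*Proof.* The barycenters of Borel probability measures on the compact set $R$ form a compact convex set containing $R$. Hence, for each $m\in\overline{\mathrm{co}}\,R$, there is such a probability measure $\lambda$ with

$$\int h\,dm=\int_R\Big(\int h\,dm'\Big)\lambda(dm')$$

for all continuous $h$. By the monotone class theorem, the identity extends to bounded Borel $h$. Apply it to $x\mapsto\sum_{s\in\sigma}\varphi_A(sx)$ and to the indicator of the signals that the pattern excludes. ∎

### Proof of Theorem 1

Lemma 3 reduces a comparison of sets to a comparison of two sources. Lemmas 4–6 show that, at a guessing menu, this comparison forces equality on $D_\gamma$.

**Lemma 3.** *Suppose that $V_1(A,\sigma)\ge V_2(A,\sigma)$ for a fixed $A$ and all $\sigma$. For each $m_1\in\overline{\mathrm{co}}\,R_1$, there is $m_2\in\overline{\mathrm{co}}\,R_2$ such that*

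$$\int\varphi_A(sx)\,(m_1-m_2)(dx)\ge0\qquad\text{for all }s\in\mathbb R_+^\Omega.$$

*Proof.* On $C=\overline{\mathrm{co}}\,R_2$, define

$$G_s(m)=\int\varphi_A(sx)\,(m-m_1)(dx)=\int\psi_A(sx)\,(m-m_1)(dx).$$

Each $G_s$ is affine and lower semicontinuous. By compactness, it suffices to show that the closed sets $\{G_{s^j}\le0\}$ intersect for any finitely many nonzero $s^1,\dots,s^l$.

Suppose they do not. The set

$$Y=\{y\in\mathbb R^l:\text{ for some }m\in C,\ y_j\ge G_{s^j}(m)\text{ for all }j\}$$

is convex and upward closed, and it omits the origin. It is closed by compactness and lower semicontinuity. Strict separation gives $\lambda\in\mathbb R_+^l$ and $\delta>0$ with $\sum_j\lambda_jG_{s^j}(m)\ge\delta$ for all $m\in C$.

Rescale $\lambda$ and $\delta$ so that every coordinate of $\sum_j\lambda_js^j$ is below one. Let $\sigma$ consist of the nonzero vectors $\lambda_js^j$, completed by multiples of the unit vectors. Then $\sigma\ne o$. By (1), $W(A,\sigma;m)\ge W(A,\sigma;m_1)+\delta$ for all $m\in C$. Lemma 2 now gives $V_2(A,\sigma)>V_1(A,\sigma)$, a contradiction. ∎

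For a finite set $F$, let $Z_F=\{z\in\mathbb R^F:\sum_iz_i=0\}$, equipped with Lebesgue measure. Exponentials of vectors are taken coordinatewise.

**Lemma 4.** *Let $|F|\ge2$. Let $\kappa:(0,\infty)^F\to\mathbb R$ be Borel, homogeneous, and not almost everywhere zero, with $|\kappa(x)|\le C\min_ix_i$ for some constant $C$. Let $\theta$ be a finite signed measure on the relative interior of $\Delta(F)$, and put*
$$G(t)=\int\kappa(tx)\,\theta(dx),\qquad t\in(0,\infty)^F.$$
*Then $\theta=0$ if either (a) $G\equiv0$, or (b) $G\ge0$ and $\int_{Z_F}\kappa(\exp z)\,dz=0$.*

*Proof.* Write $x=b(x)\exp z(x)$, where $b(x)\in(0,1]$ is the geometric mean of the coordinates. The map $x\mapsto z(x)$ is a homeomorphism from the open simplex onto $Z_F$. Let $\tilde\theta$ be the image of the finite signed measure $b(x)\theta(dx)$, and put $K(z)=\kappa(\exp z)$. Then

$$G(\exp y)=\int K(y+z)\,\tilde\theta(dz)\qquad(y\in Z_F).$$

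On $Z_F$ we have $\min_iz_i\le-\|z\|_\infty/|F|$, so $K$ decays exponentially. Its Fourier transform $\widehat K$ is therefore real analytic. It is not identically zero, so it is nonzero on a dense set.

In case (b), Fubini's theorem gives $\int G(\exp y)\,dy=\tilde\theta(Z_F)\int K=0$. Thus $G(\exp y)=0$ almost everywhere in both cases. Taking Fourier transforms, we get $\widehat K(\xi)\,\widehat{\tilde\theta}(-\xi)=0$ for all $\xi$. The continuous function $\widehat{\tilde\theta}$ vanishes on a dense set and hence everywhere. Therefore $\tilde\theta=0$, and $\theta=0$ because $b>0$. ∎

To treat signals that rule out states, we use inclusion–exclusion. Let $x_J$ be $x$ with its coordinates outside $J$ set to zero. Let $\Delta_J$ be the set of points of the simplex whose support is exactly $J$. Define

$$\partial_Fh(x)=\sum_{J\subseteq F}(-1)^{|F\setminus J|}h(x_J).$$

If $x_i=0$ for some $i\in F$, the terms cancel in pairs, so $\partial_Fh(x)=0$.

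**Lemma 5.** *Let $I$ be a nonempty finite set of integers. For $y\in\mathbb R_+^I$, let $\iota(y)$ be the smallest index of a largest coordinate, and put*
$$\Phi(y)=\sum_{j\in I}(\iota(y)-j)\,y_j.$$
*Suppose that a finite signed measure $\zeta$ on $\Delta(I)$ satisfies $\int y\,\zeta(dy)=0$ and $\int\Phi(ty)\,\zeta(dy)\ge0$ for all $t\in\mathbb R_+^I$. Then $\zeta=0$.*

*Proof.* We use induction on $|I|$. For $|I|=1$, the first condition gives the result. Let $|I|\ge2$.

For nonempty $J\subsetneq I$, let $\zeta_J$ be the image of $|y_J|\,\zeta(dy)$ under $y\mapsto y_J/|y_J|$. Then $\int h\,d\zeta_J=\int h(y_J)\,\zeta(dy)$ for every homogeneous Borel $h$ that is bounded on the simplex. Taking $t$ supported on $J$ shows that $\zeta_J$ satisfies the hypotheses for the index set $J$. Hence $\zeta_J=0$. It follows that

$$\int\partial_I\Phi(ty)\,\zeta(dy)=\int\Phi(ty)\,\zeta(dy)\ge0.\tag{2}$$

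The integrand on the left vanishes outside $\Delta_I$.

We next compute $\partial_I\Phi(y)$ for strictly positive $y$. Rank the indices by decreasing $y_i$, placing smaller indices first in ties. Let $L_i$ be the set of indices ranked below $i$. For $i\ne j$, the term $(i-j)y_j$ appears in $\Phi(y_J)$ exactly when

$$\{i,j\}\subseteq J\subseteq\{i\}\cup L_i.$$

The signs attached to these sets sum to zero unless $L_i=\{j\}$. Therefore

$$\partial_I\Phi(y)=(-1)^{|I|}(i-j)\,y_j,$$

where $j$ is ranked last and $i$ is ranked next to last. This function is homogeneous, nowhere zero on the open orthant, and bounded in absolute value by a constant times $\min_ly_l$.

Partition $Z_I$ into regions according to the pair $(i,j)$. Up to null sets, permutations of the coordinates map these regions onto one another. The integral of $\exp(\min_lz_l)$ is thus the same finite number on each region. Since $\sum_{i\ne j}(i-j)=0$, we get

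$$\int_{Z_I}\partial_I\Phi(\exp z)\,dz=0.$$

By (2) and Lemma 4(b), the restriction of $\zeta$ to $\Delta_I$ is zero.

If $\zeta\ne0$, choose an inclusion-maximal $J$ such that the restriction of $\zeta$ to $\Delta_J$ is nonzero. Then $J\ne I$. Only points whose support contains $J$ are mapped into $\Delta_J$ by $y\mapsto y_J/|y_J|$. By maximality, $\zeta_J$ and $\zeta$ therefore agree on $\Delta_J$. This contradicts $\zeta_J=0$. ∎

**Lemma 6.** *Let $\theta$ be the difference of two sources. If $\int\varphi_{A_\gamma}(sx)\,\theta(dx)\ge0$ for all $s\in\mathbb R_+^\Omega$, then the restriction of $\theta$ to $D_\gamma$ is zero.*

*Proof.* Let $I=\gamma(\Omega)$, and define $Q:\mathbb R_+^\Omega\to\mathbb R_+^I$ by

$$Q_i(x)=\sum_{\omega:\gamma(\omega)=i}\nu_\omega x_\omega.$$

At $x$, the act $f^i$ gives the receiver $\varepsilon Q_i(x)$ and the sender $\varepsilon i\,|Q(x)|$. Adverse tie-breaking selects the smallest optimal index. Thus $\varphi_{A_\gamma}(x)$ differs from $\varepsilon\Phi(Q(x))$ by a linear function, and linear functions integrate to zero against $\theta$.

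Fix $w\in\mathbb R_+^\Omega$. Let $\zeta^w$ be the image of $|Q(wx)|\,\theta(dx)$ under $x\mapsto Q(wx)/|Q(wx)|$. Then $\int y\,\zeta^w(dy)=0$. For $t\in\mathbb R_+^I$, we have $tQ(wx)=Q(sx)$ with $s_\omega=t_{\gamma(\omega)}w_\omega$. So Lemma 5 applies, and $\zeta^w=0$. Consequently,

$$\int H(Q(wx))\,\theta(dx)=0\tag{3}$$

for every $w\in\mathbb R^\Omega_+$ and every continuous homogeneous $H$.

Suppose that the conclusion fails. Choose an inclusion-maximal non-monochromatic $F$ such that the restriction of $\theta$ to $\Delta_F$ is nonzero. Every strict superset $F'$ of $F$ is non-monochromatic, so $\theta$ vanishes on $\Delta_{F'}$. Pick a color $i$ occurring in $F$, and put

$$\ell(x)=Q_i(x)-\sum_{j\ne i}Q_j(x),\qquad h(x)=\max\{\ell(x),-\ell(x)\}.$$

Apply (3) with each $w_J$, $J\subseteq F$, and take the alternating sum. This gives $\int\partial_Fh(wx)\,\theta(dx)=0$. The integrand vanishes unless the support of $x$ contains $F$. Hence

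$$\int_{\Delta_F}\partial_Fh(wx)\,\theta(dx)=0\qquad\text{for all }w.$$

We check the hypotheses of Lemma 4 for $\kappa=\partial_Fh$. It is continuous and homogeneous. For each $\omega\in F$, pairing $J$ with $J\cup\{\omega\}$ gives $|\kappa(x)|\le2^{|F|}x_\omega$.

It remains to show that $\kappa$ is not identically zero. On $\mathbb R^F$, the coefficients of $\ell$ are all nonzero and take both signs, so the hyperplane $\ell=0$ meets the open orthant. For nonempty $J\subsetneq F$, the linear form $x\mapsto\ell(x_J)$ is not a multiple of $\ell$. We can therefore choose a strictly positive $x$ with $\ell(x)=0$ and $\ell(x_J)\ne0$ for all such $J$. At this point, exactly one term of $\partial_Fh$ fails to be differentiable. Thus $\kappa$ is not identically zero, and by continuity it is not almost everywhere zero.

Lemma 4(a) now shows that $\theta$ vanishes on $\Delta_F$, a contradiction. ∎

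Lemmas 3 and 6 prove that condition 1 of the theorem implies condition 2.

For the converse, take any menu $A$. By (1) and Lemma 1(3), $W(A,\sigma;m)$ depends only on the restriction of $m$ to $D_{\gamma_A}$. Suppose that condition 2 holds for $\gamma_A$. For $\sigma\ne o$, apply it to a source attaining $V_1(A,\sigma)$. With Lemma 2, this gives $V_1(A,\sigma)\ge V_2(A,\sigma)$. At $o$, the two values are equal by definition.

For $A=A_\gamma$, the coloring $\gamma_A$ has the same color classes as $\gamma$. So condition 2 implies condition 1. The last assertion follows because $\gamma_A$ is a $k$-coloring whenever $|A|\le k$, and $|A_\gamma|\le k$ for every $k$-coloring $\gamma$. ∎

### Proof of Theorem 2

*Lower bound.* For each $k$-coloring $\gamma$, define a finite source $\rho_\gamma$ as follows. A state outside $\Omega_\gamma$ is revealed. In a state $\omega\in\Omega_\gamma$, the source announces a uniformly chosen monochromatic member of $\mathcal H$ containing $\omega$. The announcement $F$ has support exactly $F$. Hence

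$$R_1=\{\rho_\gamma:\gamma\text{ is a }k\text{-coloring}\},\qquad R_2=R_1\cup\{\sigma^{full}\}$$

both have pattern $\mathcal H$.

Let $|A|\le k$. Every signal of $\rho_{\gamma_A}$ has monochromatic support under $\gamma_A$. By (1) and Lemma 1(3),

$$W(A,\sigma;\rho_{\gamma_A})=W(A,\sigma^{full})=W(A,\sigma;\sigma^{full})$$

for every $\sigma$. Adding $\sigma^{full}$ to $R_1$ therefore does not change the minimum, and $V_1(A,\cdot)=V_2(A,\cdot)$.

Now fix any $\sigma^*\ne o$ whose signals are strictly positive. Combining $\sigma^*$ with the sources in $R_2$ produces finitely many receiver posteriors. Choose $\delta\in(0,1)$ such that every nondegenerate one gives each state probability less than $1-\delta$. For small $\varepsilon>0$, let $B=\{h^\omega:\omega\in\Omega\}\cup\{g\}$, where

$$
u(h^\omega_{\omega'})=-\varepsilon\,1\{\omega'\ne\omega\},\quad v(h^\omega_{\omega'})=0,
\qquad
u(g_{\omega'})=-\varepsilon\delta,\quad v(g_{\omega'})=\varepsilon.
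$$

Among these posteriors, the receiver chooses $g$ exactly at the nondegenerate ones. Under $\rho_\gamma$, those occur exactly when the state is in $\Omega_\gamma$. Hence $W(B,\sigma^*;\rho_\gamma)=\varepsilon\nu(\Omega_\gamma)$, while full revelation yields zero. We conclude that $V_1(B,\sigma^*)=\varepsilon\eta_k(\mathcal H)$, $V_2(B,\sigma^*)=0$, and $\|B\|=\varepsilon$.

*Upper bound.* The values agree at $o$, so fix $B$ and $\sigma\ne o$. Let $m_1\in R_1$ attain $V_1(B,\sigma)$. By Theorem 1, some $m_2\in\overline{\mathrm{co}}\,R_2$ agrees with $m_1$ on $D_\gamma$. By Lemma 2, both sources respect the pattern $\mathcal H$.

Let $\omega\notin\Omega_\gamma$. Every member of $\mathcal H$ containing $\omega$ is non-monochromatic. The probability measures $x_\omega m_1(dx)$ and $x_\omega m_2(dx)$ are therefore concentrated on $D_\gamma\cup\{e_\omega\}$. They agree on $D_\gamma$ and both have mass one, so

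$$x_\omega m_1(dx)=x_\omega m_2(dx)\qquad(\omega\notin\Omega_\gamma).\tag{4}$$

With $f^x$ denoting the act selected from $B$,

$$W(B,\sigma;m)=\sum_\omega\nu_\omega\left[\sum_{s\in\sigma}s_\omega\int v(f^{sx}_\omega)\,x_\omega m(dx)\right].$$

Each bracket is an average of the numbers $v(f_\omega)$, $f\in B$. Replacing $m_1$ by $m_2$ changes it by at most $\|B\|$. By (4), it is unchanged when $\omega\notin\Omega_\gamma$. Thus

$$V_2(B,\sigma)\le W(B,\sigma;m_2)\le V_1(B,\sigma)+\nu(\Omega_\gamma)\|B\|.$$

Exchanging the senders completes the proof. ∎

### Proof of Corollary 1

Since $\nu$ has full support, $\eta_k(\mathcal H)=0$ if and only if $k\ge\chi(\mathcal H)$. The first assertion follows from Theorem 2.

Suppose that condition 1 holds, and take $m_1\in\overline{\mathrm{co}}\,R_1$. Theorem 1 gives $m_2\in\overline{\mathrm{co}}\,R_2$ that agrees with $m_1$ on $D_\gamma$. Since $\Omega_\gamma=\emptyset$, the argument for (4) applies to every state. Summing (4) over states gives $m_1=m_2$, which proves condition 2. Condition 2 implies condition 3 by Lemma 2, and condition 3 contains condition 1. ∎

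### Proof of Proposition 1

For $\sigma\ne o$, put $U_R(A,\sigma)=V_R(A,\sigma)-W(A,\sigma^{full})$. By (1), $U_R(A,\sigma^{full})=0$ and, for $t\in(0,1)$,

$$U_R\big(A,t\sigma\cup(1-t)\sigma^{full}\big)=t\,U_R(A,\sigma).\tag{5}$$

Write $P=[1-t^-,1-t^+]$ with $0<t^+\le t^-\le1$. Equation (1) also gives

$$
U_{R^P}=\min_{p\in P}(1-p)U_R=
\begin{cases}t^+U_R&\text{where }U_R\ge0,\\ t^-U_R&\text{where }U_R<0.\end{cases}\tag{6}
$$

This is a strictly increasing transformation of $U_R$. With Lemma 2, it shows that condition 3 implies condition 2, which in turn implies condition 1.

Assume condition 1, and write $U_i=U_{R_i}(A_\gamma,\cdot)$. Comparison with $\sigma^{full}$ shows that $U_1$ and $U_2$ have the same sign everywhere. Suppose that $U_1(\sigma')=tU_1(\sigma)\ne0$ with $t\in(0,1]$. By (5), sender 1 is indifferent between $\sigma'$ and $t\sigma\cup(1-t)\sigma^{full}$, read as $\sigma$ if $t=1$. Sender 2 is then also indifferent, so $U_2(\sigma')=tU_2(\sigma)$. Hence there are $a,b>0$ such that $U_2=aU_1$ where $U_1>0$, and $U_2=bU_1$ where $U_1<0$.

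Set $t_2^-=\min\{1,1/b\}$ and $t_1^-=bt_2^-$. Set $t_1^+=at_2^+$, with $t_2^+>0$ small enough that $t_i^+\le t_i^-$ for both $i$. Let $P_i=[1-t_i^-,1-t_i^+]$. By (6), $R_1^{P_1}$ and $R_2^{P_2}$ give the same valuations at $A_\gamma$. Both are closed and have pattern $\mathcal H$, so Corollary 1 yields condition 3. ∎

### Proof of Proposition 2

Fix two states, labeled 1 and 2, and an integer $L>2N$. Take real numbers $\xi_1,\dots,\xi_L$ that are linearly independent over the rationals, with average $\bar\xi$. Let $\tau$ have the signals

$$r^j=\frac1L\mathbf 1+\beta(\xi_j-\bar\xi)(e_1-e_2),$$

where $\beta>0$ is small enough that all coordinates lie in $(0,2/L)$. No sum of two or more of these signals is proportional to a single one. Otherwise, an average of two or more of the $\xi_j$ would equal some $\xi_l$.

Let $R_1$ consist of all sources obtained by merging the signals of $\tau$ into at most $N$ groups, and let $R_2=R_1\cup\{\tau\}$.

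For part 1, group the indices $j$ by the plan $(f^{sr^j})_{s\in\sigma}$. There are at most $|A|^q\le N$ groups. By Lemma 1(2), merging within groups leaves the payoff unchanged. Thus some member of $R_1$ gives the same payoff as $\tau$, and the senders agree.

For part 2, the source is used only after multiples of $\mathbf 1$. It therefore suffices to group the indices by $f^{r^j}$, which gives at most $|A|\le N$ groups.

It remains to construct $B$. Consider all nonempty sums of the signals $r^j$, normalized to Euclidean length one. For each resulting direction $z$, include an act $g^z$ with $\mu_\omega u(g^z_\omega)=\varepsilon z_\omega$, where $\varepsilon>0$ is small. Let the sender's utility from $g^z$ be constantly $0$ if $z$ is the direction of some $r^j$, and constantly $\varepsilon$ otherwise. Then $\|B\|=\varepsilon$.

By the Cauchy–Schwarz inequality, the receiver uniquely chooses $g^z$ at a signal with direction $z$. Hence $W(B,\tau)=0$. A source $\rho\in R_1$ leaves at most $N$ signals unmerged, each with probability below $2/L$. So $W(B,\rho)\ge\varepsilon(1-2N/L)$.

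Let $\sigma^*=(1-\alpha)o\cup\alpha\sigma^{full}$ with $\alpha\in(0,1)$. Under either rule for consulting the source, sender $i$ values $(B,\sigma^*)$ at

$$(1-\alpha)\min_{\rho\in R_i}W(B,\rho)+\alpha W(B,\sigma^{full}).$$

The gap is at least $(1-\alpha)(1-2N/L)\|B\|$. Taking $\alpha$ small and $L$ large completes the proof. ∎
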